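# Finite-Memory State Tracking on Groups: Exact Limits and Optimality of Cosets

Claude

*Autonomous unpublished manuscript*

**Abstract.** State tracking asks a sequence model to maintain the product of a stream of group elements. A model with fewer memory states than group elements cannot do this exactly, and trained models often keep only a coset of a subgroup. Can any other use of the same memory do better? We show that, in the long run, none can. For every finite group and every bounded reward, an arbitrary randomized, position-dependent tracker with $S$ states beats the best $S$-state coset tracker by at most $O(\sqrt{S^3/T})$ after $T$ uniform tokens. The length scale $S^3$ is optimal. For the composition of permutations of $n$ objects, polynomial length is enough: every $B$-bit tracker is matched within $O(n^8/\sqrt T)$ by a coset tracker with $B+O(B/\log B)$ bits. At polynomial lengths, this overhead is optimal up to one logarithmic factor. The upper bounds extend to ergodic token laws and to models with a sliding attention window.

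## 1 Introduction

In the word problem of a finite group, a model reads group elements one at a time and is asked about their product. Parity, modular counting and the shuffling of objects are special cases, and the problem is a standard test of sequence architectures [1, 2, 3]. Exact tracking needs one memory state per group element. Models that fall short often retain an algebraic summary, such as the parity of a permutation [4] or a coset of a subgroup [5].

A coset can be updated forever without error. A model scored on average, however, is allowed to make errors. It may round its estimate, randomize, drop rare cases, or change its encoding at every position. What is the best accuracy that $S$ memory states can sustain when all of these options are available? We determine this limit exactly and then study the sequence length at which it takes effect.

**Related Work.** Zhang and Li [5] find the limiting accuracy of order-blind predictors. They also observe that partitions into right cosets survive sequential updates, and they identify such cosets in trained recurrent networks. Kutay, Eryilmaz and Shroff [6] bound the accuracy of odometry on a cycle of length $K$ by $S/K$, and they attain this bound with a quotient controller when $S$ divides $K$. Our coset tracker is that controller for a general subgroup. Other analyses concern particular forms of recurrence [2, 3, 7]. To our knowledge, the optimal accuracy under a memory budget alone was open, even for cycles of prime length.

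The closest structural results come from streaming algorithms. Li, Nguyen and Woodruff [8] turn an algorithm that is correct on very long worst-case streams of integer updates into a linear sketch. Hosseini, Lovett and Yaroslavtsev [9] need only polynomial length for modular updates, at the cost of a constant factor in the number of bits. A linear sketch is a coset tracker on an abelian group. Our results allow non-abelian groups. They lose no memory in the limit, and only a factor $1+o(1)$ in bits for permutations at polynomial length.

Our proofs use several known ideas. Jain et al. [10] charge the information lost in a recursion to the quantization error of a posterior. Finding many almost-periods by pigeonhole goes back to Croot and Sisask [11], and Lemma 4 adapts an argument of Coulhon and Saloff-Coste [12]. For permutations we use Bochert's commutator argument [13], which Pyber [14] developed for groups and Helfgott and Seress [15] adapted to sets. Keevash and Lifshitz [16] find subgroups in products of permutation sets that are not too sparse. We need longer products, but we allow every density and nearly preserve the size of the set.

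**Contributions.**

1. **Exact memory–accuracy limit.** Theorem 1 shows that coset trackers are asymptotically optimal for every group, task and budget, at a rate that does not depend on the group. Proposition 1 shows that its length scale is tight. Proposition 2 covers other token laws and sliding windows.
2. **The length scale of a given group.** Theorem 2 bounds the length at which cosets become optimal, from above and below, by one growth parameter of the group.
3. **Permutations at polynomial length.** Theorem 3 finds a large subgroup among the short products of any set of permutations. Theorem 4 deduces coset optimality at polynomial length, and Proposition 3 shows that its memory overhead is nearly necessary.

*Notation.* The identity of a group $G$ is $e$, and the density of $A\subseteq G$ is $|A|/|G|$. We call $A$ symmetric if $e\in A=A^{-1}$, and write $A^k$ for the set of products of $k$ elements of $A$. Norms of functions on $G$ use the uniform probability measure, whose expectation is $\mathbb E_x$. We write $f^g(x)=f(xg^{-1})$ and $P_Hf=|H|^{-1}\sum_{h\in H}f^h$. Permutations act on the right. The letter $C$ denotes absolute constants.

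## 2 State Tracking under Finite-Memory Constraints

Let $G$ be a finite group. The tokens $g_1,\dots,g_T$ are independent and uniform on $G$, and the tracked state is $X_t=g_1\cdots g_t$. A *task* is a reward function $r:G\times\mathcal Y\to[0,1]$ with a finite answer set $\mathcal Y$. A query posed after the last token is covered by letting the answer be a table of replies.

**Definition 1 (Finite-state trackers).** A tracker with $S\ge2$ states has memory $Z_t\in\{1,\dots,S\}$, starts from a fixed $Z_0$, and follows
$$Z_t\sim\varphi_t(\cdot\mid Z_{t-1},g_t),\qquad Y\sim\pi(\cdot\mid Z_T).$$
The kernels are arbitrary and may depend on $T$. We write $V_T(S;r)$ for the supremum of $\mathbb E\,r(X_T,Y)$ over these trackers.

With $S=2^B$, this class contains every recurrent network that carries $B$ bits between tokens, whatever its depth, weights or positional encoding.

**Definition 2 (Coset trackers).** The coset tracker of a subgroup $H$ stores $HX_t$ and multiplies it on the right by each token. It has $[G:H]$ states and value
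$$v(H;r)=\mathbb E_x\max_{y\in\mathcal Y}\frac1{|H|}\sum_{h\in H}r(hx,y).$$
For integers $R\ge S$, define the best coset value and the *coset gap* by
$$V^{\rm cos}(R;r)=\max_{[G:H]\le R}v(H;r),\qquad \Gamma_T(S,R)=\sup_r\big\{V_T(S;r)-V^{\rm cos}(R;r)\big\}.$$

Thus $\Gamma_T(S,R)$ is the largest advantage, over all tasks, of an unrestricted $S$-state tracker over coset trackers with at most $R$ states. Since $V_T(S;r)\ge V^{\rm cos}(S;r)$, a bound on $\Gamma_T(S,S)$ controls the optimal value from both sides.

## 3 Memory–Accuracy Limits via Almost-Symmetries

The information that the memory holds about the current product never increases, so a long run contains a step that loses very little. At that step, the token translates the posterior by a uniform group element, and the result is well approximated by one of only $S$ new posteriors. Many translates must therefore nearly coincide. We show that these almost-symmetries generate a subgroup of small index whose cosets hold nearly everything the tracker knows.

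**Theorem 1 (Coset optimality).** For every finite group, all integers $R\ge S\ge2$, and all $T\ge1$,
$$\Gamma_T(S,R)\le C\sqrt{\frac{\tau(S,R)}{T}},\qquad \tau(S,R)=\frac{S^2(R+1)}{R+1-S}.$$
In particular, $\lim_{T\to\infty}V_T(S;r)=V^{\rm cos}(S;r)$ for every task $r$.

*Proof.* See Appendix A.

**Interpretation of Theorem 1.**

- *Equal memory.* For $R=S$, any advantage over cosets fades after order $S^3$ tokens.
- *One extra bit.* For $R=2S$, order $S^2$ tokens suffice.
- *A staircase.* The limiting value changes only when $S$ reaches the index of a subgroup. Memory between two consecutive indices has no lasting benefit.

**Corollary 1 (Two standard tasks).**

(i) For exact match, $r(x,y)=\mathbf 1\{x=y\}$, the limiting accuracy is $\max\{1/|H|:[G:H]\le S\}$.

(ii) Let $G=\mathrm{Sym}(n)$, and ask for the final position of a uniformly random object. The limiting accuracy is $(k+1)/n$, where $k\le n-1$ is the largest integer with $n!/(n-k)!\le S$.

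*Proof.* In (i), $v(H;r)=1/|H|$. In (ii), an object whose $H$-orbit has size $s$ is located with probability $1/s$, so $v(H;r)$ is the number of orbits divided by $n$. A subgroup with $k+1$ orbits has order at most $(n-k)!$, since $a!\,b!\le(a+b-1)!$ for $a,b\ge1$. The pointwise stabilizer of $k$ objects attains this order. ∎

For example, the subgroup indices of $\mathrm{Alt}(5)$ are $1,5,6,10,12,15,20,30,60$. Four states give chance accuracy in the limit. With $59$ states the limit is $1/2$, although the counting bound $S/|G|$ permits $59/60$.

**A tight length scale.** On a cycle of prime length, a tracker can round its position to a grid and let the errors accumulate slowly. This matches the length scale of Theorem 1.

**Proposition 1 (Tightness).** Let $R+1$ be prime, $G=\mathbb Z_{R+1}$, and $2\le S\le R$. Then
$$\Gamma_T(S,R)\ge\frac12-\frac{\pi^2T}{\tau(S,R)}.$$

*Proof.* See Appendix B.

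**Other token laws and sliding windows.** Suppose that the tokens are independent with a common law $\mu$, and that $\mu^{*m}(x)\ge1/(2|G|)$ for all $x$. Such an $m$ exists for every ergodic random walk on $G$. For the swap of two independently chosen objects, $m=O(n\log n)$ suffices [17]. A tracker *with window $w$* may also read $g_{t-w},\dots,g_{t-1}$ in its update at time $t$, and the last $w$ tokens when it answers. The window is not charged to its memory.

**Proposition 2 (Extension).** Suppose that $a\ge1$ and $\Gamma_T(S,R)\le a/\sqrt T$ for all $T\ge1$. Under the token law $\mu$, every $S$-state tracker with window $w$ has expected reward at most
$$V^{\rm cos}(R;r)+2a\sqrt{(m+w)/T}.$$

*Proof.* See Appendix B.

The limit in Theorem 1 therefore holds for every ergodic token law and every window $w=o(T)$.

## 4 Coset Optimality at Polynomial Length

The length in Theorem 1 is exponential in the number of memory bits, and Proposition 1 shows that some groups require this. We now identify the property of the group that decides the matter.

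### 4.1 Subgroup Radius

**Definition 3 (Subgroup radius).** For $R\ge S$, let $D_G(S,R)$ be the least integer $D\ge1$ with the following property: for every symmetric $A\subseteq G$ of density at least $1/S$, the set $A^D$ contains a subgroup of index at most $R$ in $G$.

The radius is finite, because the subgroup generated by $A$ has index at most $S$.

**Theorem 2 (Length scale of a group).** Let $R\ge2S$ and $D=D_G(S,R)$. Then
$$\Gamma_T(S,R)\le24D\sqrt{\frac{\ln S}{T}}\quad\text{for all }T\ge1,\qquad\qquad \Gamma_T(S,R)\ge\frac12\quad\text{if }4T<D.$$

*Proof.* See Appendix C.

Cosets thus become optimal, up to a small constant error, at a length between order $D$ and order $D^2\log S$. For $G=\mathbb Z_2^n$ we have $D\le n$, since a spanning set contains a basis. One extra bit then suffices at polynomial length.

### 4.2 Permutation Composition

For permutations, the subgroup generated by $A$ may be reached only by superpolynomially long products. The next theorem finds a subgroup that is reached quickly and is nearly as large as $A$. Define
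$$\kappa(B)=\max\{j:j!\le2^B\},$$
so that $\kappa(B)=O(B/\log B)$ as $B\to\infty$.

**Theorem 3 (Large subgroups among short products).** Let $n\ge2$, and let $A\subseteq\mathrm{Sym}(n)$ be symmetric.

(i) The set $A^{2n^7}$ contains a subgroup of order at least $|A|/8^n$.

(ii) If $A$ has density at least $2^{-B}$, then $A^{5n^7}$ contains a subgroup of index at most $2^{B+8\kappa(B)}$.

*Proof.* See Appendix D.

**Theorem 4 (Permutation tracking).** For $G=\mathrm{Sym}(n)$ with $n\ge2$, and all integers $B,T\ge1$,
$$\Gamma_T\big(2^B,\,2^{B+8\kappa(B)}\big)\le\frac{120\,n^8}{\sqrt T}.$$
For every subgroup $G$ of $\mathrm{Sym}(n)$, the same bound holds with $3n$ in place of $8\kappa(B)$.

*Proof.* If $2^B\ge|G|$, a coset tracker can store $X_T$, and the gap is zero. Otherwise $\ln 2^B\le n^2$. In both cases of the statement, Theorem 3 bounds the subgroup radius by $5n^7$. Apply Theorem 2. ∎

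**Interpretation of Theorem 4.**

- *Length.* The length needed for error $\varepsilon$ is polynomial in $n$ and $1/\varepsilon$, even for trackers with exponentially many states. By Proposition 2, this remains true for random swaps and windows of polynomial size.
- *Memory.* At these lengths, the optimal memory–accuracy curve of every task agrees with its coset curve, up to $\varepsilon$ in value and a factor $1+O(1/\log B)$ in bits.

Some overhead is unavoidable at polynomial length.

**Proposition 3 (Necessary overhead).** For every $c\ge1$ there is $c'>0$ such that the following holds for $G=\mathrm{Sym}(n)$ and all large $n$. There are integers $B=\Theta(n\log n)$ and $B'\ge B+c'B/\log^2B$ with $\Gamma_T(2^B,2^{B'})\ge1/2$ for all $T\le n^c$.

*Proof.* See Appendix E.

## 5 Conclusion

The long-run accuracy of finite-memory state tracking is determined by the subgroups whose index fits the memory budget (Theorem 1). Rounding, randomization, positional information and short attention windows can only delay this limit. For permutations, a nearly identical limit already holds at polynomial length (Theorem 4). We have not optimized the exponent of $n$, and a logarithmic factor separates the overheads in Theorem 4 and Proposition 3. Our results concern what a model can represent. Which subgroup a training algorithm selects is a separate question.

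## Appendix A. Proof of Theorem 1

### A.1 Preliminaries

Fix a tracker and a length $T\ge2$, and ignore memory states of probability zero. For $t\ge1$, let
$$u_t(x)=|G|\,\mathbb P(X_t=x\mid Z_t)$$
be the posterior density. It is determined by $Z_t$ and satisfies $\|u_t\|_1=1$. Since $X_t$ is uniform, $u_t\le1/\mathbb P(Z_t=z)$ on the event $\{Z_t=z\}$. Hence
$$\mathbb E\|u_t\|_2^2\le S.\tag{1}$$
Given $(Z_t,g_{t+1},Z_{t+1})$, the density of $X_{t+1}$ is $u_t^{g_{t+1}}$. Therefore, pointwise on $G$,
$$u_{t+1}=\mathbb E\big[u_t^{g_{t+1}}\mid Z_{t+1}\big].\tag{2}$$
Translations are isometries and $(f^g)^h=f^{gh}$. So, in both the $1$-norm and the $2$-norm,
$$\|f^{gh}-f\|\le\|f^g-f\|+\|f^h-f\|,\qquad\|f^{g^{-1}}-f\|=\|f^g-f\|.\tag{3}$$

**Lemma 1 (Invariance bounds the value).** Let $1\le t<T$. For each memory state $z$, let $H_z$ be a subgroup of index at most $R$. Then, for every task,
$$\mathbb E\,r(X_T,Y)\le V^{\rm cos}(R;r)+\tfrac12\,\mathbb E\|u_t-P_{H_{Z_t}}u_t\|_1 .$$

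*Proof.* The reward is a function of $(Z_t,X_t)$ and of independent later randomness. Replace the conditional density of $X_t$ given $Z_t=z$ by $P_{H_z}u_t$. This changes the expected reward by at most the total variation distance, which is the last term of the claim.

The new density is constant on left cosets of $H_z$. Condition on $Z_t=z$ and on the coset $xH_z$ that contains $X_t$. Then $X_t$ is uniform on $xH_z=H'x$, where $H'=xH_zx^{-1}$. Condition further on the later tokens, with product $g$, and on the answer. These are conditionally independent of $X_t$, so $X_T$ is uniform on $H'xg$. The expected reward is at most that of the best answer for this coset. Since $t<T$, the element $g$ is uniform. Averaging over it gives $v(H';r)\le V^{\rm cos}(R;r)$. ∎

**Lemma 2 (Many almost-symmetries).** Let $\eta\in(0,1)$, and let $(\theta,L)$ be either $(1/2,\ln S)$ or $(1/4,2)$. There are a time $1\le t<T$ and numbers $\varepsilon_z\ge0$ with
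$$\mathbb E\,\varepsilon_{Z_t}^2\le\frac{8L}{\eta T}$$
and with the following property. If $F_z$ is the function $x\mapsto u_t(x)^\theta$ on the event $\{Z_t=z\}$, then
$$A_z=\{a\in G:\|F_z^a-F_z\|_2\le\varepsilon_z\}$$
is symmetric and has density at least $(1-\eta)/S$.

*Proof.* Put $\delta_t=\mathbb E\,\mathbb E_x\big(u_t^{g_{t+1}}(x)^\theta-u_{t+1}(x)^\theta\big)^2$. We first show that $\sum_{t=1}^{T-1}\delta_t\le L$.

For $\theta=1/2$, let $I_t=\mathbb E\,\mathbb E_x[u_t\ln u_t]$. This is the mutual information of $X_t$ and $Z_t$, so it lies in $[0,\ln S]$. By (2), $I_t-I_{t+1}$ is the expected Kullback–Leibler divergence of $u_t^{g_{t+1}}$ from $u_{t+1}$. The inequality $\mathrm{KL}(p\|q)\ge\|\sqrt p-\sqrt q\|_2^2$ gives $\delta_t\le I_t-I_{t+1}$.

For $\theta=1/4$, let $\xi\ge0$ be a random variable with mean $b>0$. Then
$$\sqrt b-\mathbb E\sqrt\xi=\frac{\mathbb E(\sqrt\xi-\sqrt b)^2}{2\sqrt b}\ge\frac12\,\mathbb E\big(\xi^{1/4}-b^{1/4}\big)^2 .$$
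The inequality between the outer terms also holds when $b=0$. Apply it conditionally on $Z_{t+1}$, using (2). This gives $\delta_t\le2(J_{t+1}-J_t)$, where $J_t=\mathbb E\,\mathbb E_x\sqrt{u_t}\in[0,1]$.

In both cases the sum telescopes, so some $t$ has $\delta_t\le L/(T-1)\le2L/T$. Let $c_1,\dots,c_S$ list the possible values of the function $u_{t+1}(\cdot)^\theta$, and set
$$d_z=\frac1{|G|}\sum_{g\in G}\min_j\|F_z^g-c_j\|_2^2,\qquad\varepsilon_z=2\sqrt{d_z/\eta}.$$
The token $g_{t+1}$ is uniform and independent of $Z_t$, so $\mathbb E\,d_{Z_t}\le\delta_t$. This gives the moment bound.

By Markov's inequality, for at least a $1-\eta$ fraction of $g\in G$, the translate $F_z^g$ is within $\varepsilon_z/2$ of some $c_j$. A set $Q$ of such elements, of density at least $(1-\eta)/S$, shares the same $j$. For $g,h\in Q$,
$$\|F_z^{gh^{-1}}-F_z\|_2=\|F_z^g-F_z^h\|_2\le\varepsilon_z .$$
Thus $A_z\supseteq Qh^{-1}$. Symmetry follows from (3). ∎

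**Lemma 3 (Linear growth).** Let $A$ be symmetric, $H=\langle A\rangle$, and $k\ge1$. Then $A^{3k}=H$ or $|A^{3k}|\ge k|A|$.

*Proof.* If $A^{3k}\ne H$, there are elements $x_0,\dots,x_{k-1}$ whose word lengths over $A$ are $0,3,\dots,3(k-1)$. Word lengths in $x_iA$ differ from $3i$ by at most one. The sets $x_iA$ are therefore disjoint subsets of $A^{3k}$. ∎

**Lemma 4 (Functions with small support).** Let $A$ be symmetric with density at least $1/(2S)$, and let $H=\langle A\rangle$. If $f\ge0$ is supported on a set of density at most $\beta$, then
$$\|f-P_Hf\|_1\le12(1+4S\beta)\max_{a\in A}\|f^a-f\|_1 .$$

*Proof.* Assume $\beta>0$, call the maximum $M$, and put $k=\lceil4S\beta\rceil$. By (3), $\|f^g-f\|_1\le3kM$ for all $g\in A^{3k}$. If $A^{3k}=H$, averaging over $g$ proves the claim.

Otherwise $A^{3k}$ has density at least $2\beta$, by Lemma 3. For each $x$, at least half of the elements $g\in A^{3k}$ then have $f(xg^{-1})=0$. The average of $\|f^g-f\|_1$ over $A^{3k}$ is thus at least $\|f\|_1/2$. Hence $\|f-P_Hf\|_1\le2\|f\|_1\le12kM$. ∎

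### A.2 The Gap Bound

The case $T=1$ is trivial. For $T\ge2$, apply Lemma 2 with $\theta=1/4$ and
$$\eta=\frac{R+1-S}{2(R+1)} .$$
The density of $A_z$ is at least $1/(2S)$ and is strictly larger than $1/(R+1)$. So $H_z=\langle A_z\rangle$ has index at most $R$. Write $u=u_t$, $H=H_{Z_t}$ and $\varepsilon=\varepsilon_{Z_t}$. The moment bound becomes
$$S^2\,\mathbb E\,\varepsilon^2\le32\,\tau(S,R)/T.\tag{4}$$

Decompose $u=\sum_{j\ge0}f_j$, where
$$f_0=\min(u,1),\qquad f_j=\min(u,2^j)-\min(u,2^{j-1})\quad(j\ge1).$$
Let $\beta_j$ be the density of the support of $f_j$. Markov's inequality, $\|u\|_1=1$ and (1) give
$$\beta_j\le2^{1-j},\qquad\mathbb E\,\beta_j\le4^{1-j}S.\tag{5}$$
Each $f_j$ is a function of $u^{1/4}$ with Lipschitz constant $4\cdot2^{3j/4}$. The difference $f_j^a-f_j$ is supported on a set of density at most $2\beta_j$. For $a\in A_{Z_t}$, Cauchy–Schwarz therefore gives
$$\|f_j^a-f_j\|_1\le\sqrt{2\beta_j}\cdot4\cdot2^{3j/4}\,\varepsilon .$$
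Apply Lemma 4 to each $f_j$, and then use Cauchy–Schwarz and (5):
$$\begin{aligned}\mathbb E\|u-P_Hu\|_1&\le C\sum_{j\ge0}2^{3j/4}\,\mathbb E\big[(\beta_j^{1/2}+S\beta_j^{3/2})\,\varepsilon\big]\\&\le C\sqrt{\mathbb E\,\varepsilon^2}\,\sum_{j\ge0}\big(\sqrt S\,2^{-j/4}+S\,2^{-3j/4}\big)\le CS\sqrt{\mathbb E\,\varepsilon^2}.\end{aligned}$$
Lemma 1 and (4) complete the proof. ∎

## Appendix B. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Put $p=R+1$, and use the task $r(x,y)=\cos^2(\pi(x-y)/p)$ with $y\in\mathbb Z_p$. The only subgroup of index at most $R$ is $G$, so $V^{\rm cos}(R;r)=1/2$.

Take the $S$ points $\lfloor jp/S\rfloor$, $0\le j<S$, as memory states, with $Z_0=0$. Consecutive points on the cycle are at most $2p/S$ apart. If $Z_{t-1}+g_t$ is a memory state, keep it. Otherwise move it to one of the two neighboring states, with probabilities chosen so that the integer displacement $\xi_t$ has mean zero. Set $\xi_t=0$ when there is no move.

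The point $Z_{t-1}+g_t$ is uniform and independent of the past. The displacements are therefore independent, and
$$\mathbb E\,\xi_t^2\le\Big(1-\frac Sp\Big)\frac{p^2}{S^2}=\frac{p^2}{\tau(S,R)} .$$
Answer $Y=Z_T$, so that $Y-X_T=\sum_t\xi_t$ modulo $p$. Since $\cos^2s\ge1-s^2$, the expected reward is at least $1-\pi^2T/\tau(S,R)$. ∎

*Proof of Proposition 2.* Let $k=\lfloor T/(m+w)\rfloor$. Split the first $k(m+w)$ positions into $k$ segments, each with $m$ active tokens followed by $w$ buffer tokens. By assumption, $\mu^{*m}$ is an equal mixture of the uniform law and another law. Generate the active tokens of a segment in three steps. First toss a fair coin. Then draw their product, from the uniform law on heads and from the other law on tails. Finally draw the tokens from their conditional law given the product.

Condition on the coins and on all tokens except the active tokens of the heads segments. Let $J$ be the number of heads, and suppose $J\ge1$. Then
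$$X_T=c_0U_1c_1\cdots U_Jc_J,$$
where the $c_i$ are fixed and the $U_i$ are independent and uniform. The elements $g_1'=c_0U_1c_1$ and $g_i'=U_ic_i$ for $i\ge2$ are independent and uniform, with product $X_T$.

An $S$-state tracker without a window can simulate the original tracker on these $J$ tokens. Given $g_i'$, it recovers $U_i$ and samples the active tokens. It then advances the original tracker to the start of the next heads segment, or to time $T$ if $i=J$. Because of the buffers, every window it needs consists of fixed tokens and tokens it has just sampled. The last $w$ tokens are fixed, so it can also produce the answer.

The conditional reward thus exceeds $V^{\rm cos}(R;r)$ by at most $a/\sqrt J\le a\sqrt{2/(J+1)}$. The last bound also holds for $J=0$. Since $J$ is binomial, $\mathbb E[1/(J+1)]\le2/(k+1)$. Jensen's inequality and $k+1\ge T/(m+w)$ finish the proof. ∎

## Appendix C. Proof of Theorem 2

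*Upper bound.* The case $T=1$ is trivial. For $T\ge2$, apply Lemma 2 with $\theta=\eta=1/2$. Then $\mathbb E\,\varepsilon_{Z_t}^2\le16\ln S/T$, and each $A_z$ has density at least $1/(2S)$. By Lemma 3, the set $A_z^6$ either is a subgroup of index at most $2S\le R$ or has density at least $1/S$. In both cases, $A_z^{6D}$ contains a subgroup $H_z$ of index at most $R$.

For $h\in H_z$, Cauchy–Schwarz and (3) give, on the event $\{Z_t=z\}$,
$$\|u_t^h-u_t\|_1\le2\|F_z^h-F_z\|_2\le12D\varepsilon_z .$$
Average over $h$ and apply Lemma 1. The gap is at most $6D\,\mathbb E\,\varepsilon_{Z_t}\le24D\sqrt{\ln S/T}$.

*Lower bound.* Since $4T<D$, there is a symmetric set $A$ of density at least $1/S$ such that $A^{4T}$ contains no subgroup of index at most $R$. Choose a maximal set $\mathcal Z\ni e$ for which the translates $Az$, $z\in\mathcal Z$, are disjoint. Then $|\mathcal Z|\le S$ and $G=A^2\mathcal Z$.

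Start at $Z_0=e$, and choose $Z_t\in\mathcal Z$ with $Z_{t-1}g_t\in A^2Z_t$. By induction, $X_t\in A^{2t}Z_t$. The answer $Y=Z_T$ therefore earns reward one on the task $r(x,y)=\mathbf 1\{x\in A^{2T}y\}$.

Suppose that $v(H;r)>1/2$. Then there are $x,y\in G$ and $Q\subseteq H$ with $|Q|>|H|/2$ and $Qx\subseteq A^{2T}y$. For every $h\in H$, the sets $Q$ and $hQ$ intersect. Hence $H=QQ^{-1}\subseteq A^{4T}$, so the index of $H$ exceeds $R$. It follows that $V^{\rm cos}(R;r)\le1/2$. ∎

## Appendix D. Proof of Theorem 3

### D.1 Preliminaries

We use three classical facts. See [18] for background on the first two and [19] for the third.

- **(F1)** If the supports of two permutations share exactly one point, their commutator is a 3-cycle.
- **(F2)** A group generated by 3-cycles is the direct product of the alternating groups on its orbits.
- **(F3)** For $s\ge3$, the group $\mathrm{Alt}(s)$ is presented by the generators $x_i=(1\;2\;i)$, $3\le i\le s$, and the relations $x_i^3=e$ and $(x_ix_j)^2=e$ for $i\ne j$.

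We also use a pigeonhole bound. If $A$ is a symmetric subset of a group $H$ and $W\le H$, then
$$|A^2\cap W|\ge|A|/[H:W].\tag{6}$$
Indeed, some right coset of $W$ contains that many elements of $A$. Multiply them on the right by the inverse of one of them.

**Lemma 5 (Bochert's argument).** Let $Q\subseteq\mathrm{Sym}(\Omega)$, and suppose that no commutator of two elements of $Q$ is a 3-cycle. Then some $\Sigma\subseteq\Omega$ with $|\Sigma|\le|\Omega|/2$ meets the support of every nonidentity element of $Q$.

*Proof.* Take a smallest set $\Sigma$ that meets all these supports, and suppose that $|\Sigma|>|\Omega|/2$. Its complement is smaller, so some $g\in Q\setminus\{e\}$ is supported inside $\Sigma$. Let $a$ be a point moved by $g$. By minimality, some $h\in Q\setminus\{e\}$ fixes $\Sigma\setminus\{a\}$ pointwise, and this $h$ must move $a$. The supports of $g$ and $h$ share exactly the point $a$. By (F1), this contradicts the hypothesis. ∎

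**Lemma 6 (Splitting off the 3-cycles).** Let $|\Omega|=m$, let $A\subseteq\mathrm{Sym}(\Omega)$ be symmetric, and let $H=\langle A\rangle$. For $\ell\ge1$, let $N$ be the subgroup generated by all $H$-conjugates of the 3-cycles in $A^\ell$. Let $\Delta_1,\dots,\Delta_q$ be its orbits, including singletons. Then:

(a) $N=\prod_i\mathrm{Alt}(\Delta_i)$ is normal in $H$. Every 3-cycle in $N$ lies in $A^{\ell+m^3}$, and every element of $N$ is a product of at most $m$ such 3-cycles.

(b) There is a subgroup $W\le H$ with $W\cap N=\{e\}$ and $[H:W]\le2^{\min(q,\,m/3)}|N|$. It preserves a set $\Omega_1$ that contains exactly one point of each $\Delta_i$, and it acts faithfully on $\Omega_1$.

*Proof.* (a) Normality is clear, and the product form is (F2). Each nonsingleton orbit contains the support of a conjugate of a 3-cycle from $A^\ell$. The group $\mathrm{Alt}(\Delta_i)$ is transitive on the three-element subsets of $\Delta_i$, and $A^\ell$ is closed under inverses. So every 3-cycle in $N$ is $H$-conjugate to one in $A^\ell$.

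There are at most $m^3/3$ three-cycles. A shortest sequence of conjugations by elements of $A$ that joins two of them therefore has at most $m^3/3$ steps. Each step adds two to the word length, which gives the bound $\ell+m^3$. The last assertion follows by restoring one point at a time with a 3-cycle.

(b) Label the points of each $\Delta_i$ bijectively by $1,\dots,|\Delta_i|$. Let $W$ consist of the label-preserving elements of $H$. Since $H$ permutes the orbits of $N$, it permutes the $\prod_i|\Delta_i|!$ labelings of this kind. Hence $[H:W]\le\prod_i|\Delta_i|!=2^{q'}|N|$, where $q'\le\min(q,m/3)$ is the number of nonsingleton orbits.

An element of $W$ that maps every $\Delta_i$ to itself is the identity. This gives $W\cap N=\{e\}$. It also shows that $W$ acts faithfully on the set $\Omega_1$ of points labeled $1$. ∎

Call a generating set $\Theta$ of a group *short* if the group is presented by those words of length at most six over $\Theta\cup\Theta^{-1}$ that equal the identity.

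**Lemma 7 (Short generating sets).** In the setting of Lemma 6, let $\Theta_0$ be the set of 3-cycles in $N$. If $K_1\le W$ has a short generating set $\Theta_1$, then $\Theta_0\cup\Theta_1$ is a short generating set of $NK_1$.

*Proof.* In the notation of (F3), let $a,b,c\ge3$ be distinct. Conjugating $x_b$ by $x_a$ and by $x_a^{-1}$ gives $(2\;a\;b)$ and $(a\;1\;b)$. Conjugating $x_c$ by $x_a^{-1}x_b^{-1}$ gives $(a\;b\;c)$. So every 3-cycle is a word of length at most five in the $x_i^{\pm1}$, and (F3) shows that the 3-cycles form a short generating set of an alternating group.

The factors of $N$ commute by relations of length four, so $\Theta_0$ is short. Finally, $NK_1$ is a semidirect product. It is presented by the relations of $N$, those of $K_1$, and the conjugation relations $y^{-1}xy=x'$ with $y\in\Theta_1$ and $x,x'\in\Theta_0$. These last relations have length four. ∎

### D.2 Proof of Part (i)

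We prove a stronger statement by induction on $m=|\Omega|$.

> For every symmetric $A\subseteq\mathrm{Sym}(\Omega)$, there is a subgroup $K$ with $|K|\ge|A|/8^m$ that has a short generating set $\Theta\subseteq A^{m^6}$, such that every element of $K$ is a product of at most $2m$ elements of $\Theta$.

This implies $K\subseteq A^{2m^7}$. For $m\le2$, take the trivial group and the empty generating set. Let $m\ge3$, put $k=\lfloor m/2\rfloor^6$, and apply Lemma 6 with $\ell=48k$.

*Restriction to half of the points.* Let $Q=A^{12k}\cap W$. A commutator of two elements of $Q$ lies in $A^{48k}\cap W$. It cannot be a 3-cycle, because it would then belong to $N\cap W=\{e\}$. Lemma 5 gives a set $\Sigma$ with $|\Sigma|\le\lfloor m/2\rfloor$ such that
$$\text{the only element of }A^{12k}\cap W\text{ that fixes }\Sigma\text{ pointwise is }e.\tag{7}$$
Let $W'$ be the setwise stabilizer of $\Sigma$ in $W$, so that $[W:W']\le2^m$. Put $A'=A^2\cap W'$. By (6) and Lemma 6(b),
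$$|A'|\ge\frac{|A|}{2^{4m/3}|N|}.$$
Let $\rho:W'\to\mathrm{Sym}(\Sigma)$ be the restriction map. By (7), it is injective on $A'$. Apply the induction hypothesis to the symmetric set $\rho(A')$. We obtain a subgroup $\bar K$ with $|\bar K|\ge|A'|/8^{m/2}$ and a short generating set $\bar\Theta\subseteq\rho(A')^k$. Every element of $\bar K$ is a product of at most $m$ generators.

*Lifting.* For each element of $\bar\Theta$, choose a preimage in $(A')^k\subseteq A^{2k}\cap W'$. Let $\Theta_1$ be the set of chosen preimages. Take a relation of $\bar K$ of length at most six and evaluate it on these preimages. The result lies in $A^{12k}\cap W$ and fixes $\Sigma$ pointwise, so it equals $e$ by (7).

Since $\bar\Theta$ is short, the choice of preimages extends to a homomorphism $\bar K\to W'$. Its composition with $\rho$ is the identity. It is therefore an isomorphism onto a subgroup $K_1\le W$, and $\Theta_1$ is a short generating set of $K_1$.

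*Assembly.* Let $K=NK_1$ and $\Theta=\Theta_0\cup\Theta_1$. This generating set is short by Lemma 7. Its elements have word length at most
$$48k+m^3\le\tfrac34m^6+m^3\le m^6$$
over $A$. Every element of $K$ is a product of at most $m$ elements of $\Theta_0$ and $m$ elements of $\Theta_1$. Finally,
$$|K|=|N|\,|\bar K|\ge\frac{|A|}{2^{4m/3}\,8^{m/2}}\ge\frac{|A|}{8^m}.$$
This completes the induction. ∎

### D.3 Proof of Part (ii)

Apply Lemma 6 with $m=n$ and $\ell=8$. We first bound the number $q$ of orbits. For a set $\Lambda$ of points, regard $\mathrm{Sym}(\Lambda)$ as the subgroup of $\mathrm{Sym}(n)$ that fixes all other points.

A 3-cycle in $A^8$ is supported in a single orbit of $N$, whereas $\Omega_1$ meets each orbit once. So no commutator of two elements of $A^2\cap\mathrm{Sym}(\Omega_1)$ is a 3-cycle. Apply Lemma 5 on $\Omega_1$, and let $\Lambda$ be the complement in $\Omega_1$ of the resulting set. Then $|\Lambda|\ge q/2$ and $A^2\cap\mathrm{Sym}(\Lambda)=\{e\}$. Applying (6) in $\mathrm{Sym}(n)$ gives $|\Lambda|!\le n!/|A|\le2^B$. Hence $q\le2\kappa(B)$.

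Restriction embeds $W$ in $\mathrm{Sym}(\Omega_1)$. Through this embedding, the statement of Section D.2 applies to $A^2\cap W$ with $m=q$. It gives a subgroup $K_1\subseteq A^{4q^7}\cap W$ with
$$|K_1|\ge\frac{|A^2\cap W|}{8^q}\ge\frac{|A|}{16^q\,|N|}.$$
The subgroup $NK_1$ has order at least $|A|/16^q$, so its index is at most $2^{B+4q}\le2^{B+8\kappa(B)}$. By Lemma 6(a), its elements have word length at most $n(8+n^3)+4q^7\le5n^7$. ∎

## Appendix E. Proof of Proposition 3

Put $L=\lceil n^c\rceil$. Landau's theorem [20] states that the largest order of a permutation of $m$ points is $\exp\big((1+o(1))\sqrt{m\ln m}\big)$. So some permutation of $m=O_c(\log^2n)$ points has order $M>12L^2$. Taking $k=\lfloor n/m\rfloor$ disjoint copies embeds $\mathbb Z_M^k$ in $\mathrm{Sym}(n)$. Let $A=\{-L,\dots,L\}^k$ inside this subgroup.

For $T\le L$, every coordinate of an element of $A^{4T}$ is within $4L^2<M/3$ of zero. Every nontrivial subgroup of $\mathbb Z_M$ has an element at cyclic distance at least $M/3$ from zero. The only subgroup contained in $A^{4T}$ is therefore the trivial one, which has index $n!$.

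Set $B=\lceil\log_2(n!/|A|)\rceil$ and $B'=\lceil\log_2n!\rceil-1$. Then $A$ has density at least $2^{-B}$, and $2^{B'}<n!$. Since $|A|\le(m!)^k\le m^n$, we have $B=\Theta(n\log n)$. Moreover,
$$B'-B\ge k\log_2(2L+1)-2=\Omega_c(n/\log n)=\Omega_c(B/\log^2B).$$
In particular, $B'\ge B+1$ for large $n$. The set $A$ shows that $D_G(2^B,2^{B'})>4T$, and the lower bound in Theorem 2 completes the proof. ∎
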